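\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\Iso}{\mathrm{Iso}}
\newcommand{\Trap}{\mathrm{Trap}}
\newcommand{\eps}{\varepsilon}

\title[Lifetime Turnpikes, Glide Paths, and Traps]{Lifetime Turnpikes, Glide Paths, and Traps\\ in Compact Factor Models}
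\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Classic portfolio turnpikes describe the beginning of a long investment plan. This paper describes the whole plan, under the physical probability, for all utilities with relative risk aversion bounded away from zero and infinity. The market is a smooth, nondegenerate, possibly incomplete diffusion model with state variables on a torus. For all but a vanishing fraction of the horizon, the optimal portfolio is close either to a long-run isoelastic portfolio or to a \emph{trap}, a stationary non-isoelastic policy that steers wealth back toward a deterministic exponential path. Traps correspond to the pairs of risk aversions that satisfy two explicit inequalities. Complete markets have no traps, while some incomplete markets do.
\end{abstract}

\keywords{Portfolio Choice, Incomplete Markets, Turnpikes, Glide Paths, Traveling Waves}
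\maketitle

\section{Introduction}

In growth theory, a turnpike is a route on which optimal paths spend most of their time. Portfolio turnpikes promise less. They fix a window $[0,t]$, send the horizon $T$ to infinity, and find that in this window an investor whose utility resembles a power at high wealth trades like an isoelastic one. Such a window is a negligible part of the plan. \citet*{GKRX} obtain convergence on all of $[0,T]$ under the \emph{myopic} probabilities, and point out that these coincide with the physical probability for logarithmic utility. For other utilities the two probabilities typically separate as $T$ grows, which leaves open what the investor is likely to hold halfway to the horizon.

This paper answers that question in diffusion models with several assets and several state variables. The state space is a torus, the coefficients are smooth, and two nondegeneracy conditions hold. Relative risk aversion stays between two positive constants, but it need not converge.

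Three conclusions emerge. First, there are exactly two kinds of \emph{lifetime turnpikes}. At almost all dates the investor follows either a long-run isoelastic portfolio or a \emph{trap}. A trap is a stationary policy that is bold above a deterministic exponential path and cautious below it. Under the physical probability the bold portfolio grows more slowly than the path and the cautious one grows faster, so wealth cannot escape. The ergodic HJB equation for power utility determines which traps exist. Each trap holds some investor, with a suitable initial capital, for the entire horizon.

Second, completeness matters. Complete markets have no traps, so in them isoelastic portfolios account for nearly all of a long plan. If interest rates are constant and the state is uncorrelated with returns, traps exist precisely when the cumulative squared Sharpe ratio satisfies a negative skewness condition. In an example, a fund that serves two isoelastic clients starts by acting for the bolder one, as the classic turnpike predicts, and then spends about $86\%$ of its life in a trap.

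Third, rescaled log wealth follows a differential equation, whose solutions we call \emph{glide paths}. Suppose that interest rates are positive and that the utility resembles one power at high wealth and another at low wealth. Then the glide path is unique, and it gives the date at which the investor leaves the classic turnpike, if there is one. There is none when the high-wealth isoelastic portfolio has a positive physical growth rate. In that case, under a logarithmic rate of convergence for marginal utility, the abstract turnpike of \citet{GKRX} holds under the physical probability on all of $[0,T]$.

Portfolio turnpikes originate in discrete time with \citet{Mossin}, and \citet{HR} connect them with regular variation. \citet{CH}, \citet{HZ}, and \citet{BZ} treat constant investment opportunities in continuous time, and \citet*{DRB} treat complete markets. Incomplete factor models are the subject of \citet{GKRX} and \citet{RX}. \citet{Yam} obtains convergence rates in complete factor models, including a bound on wealth differences over the whole horizon, weighted by state prices. \citet{GZ} show that, for time-monotone forward criteria, large times and large wealths lead to different limits. To our knowledge, neither the description of the whole plan under the physical probability nor the existence of traps appears in this literature.

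Several ideas in the proofs come from elsewhere. Myopic probabilities, and the transfer of risk aversion bounds to value functions, appear in \citet{KS}. Lemma \ref{l:stab} is a symmetric version of the argument of \citet{GKRX} that adds two first-order conditions, and the isoelastic identity behind \eqref{e:C} is in \citet{GR}. Formula \eqref{e:J} is a Hopf--Lax formula, related to the duality between growth targets and risk aversions in \citet{Pham}. Our horizon-free solutions are the logarithms of marginal forward utilities in factor form, studied by \citet{NT} for complete markets or homothetic preferences. Fronts are analogs of viscous shocks \citep{IO,GS}, and motion along a trap is a sliding mode in the sense of \citet{Fil}.

Section 2 states the results and applies them. Section 3 establishes compactness of value functions. Section 4 identifies their local limits, working under myopic probabilities. Section 5 returns to the physical probability and proves the turnpike theorems. The proofs use compactness of the state space, and do not cover unbounded factors such as Ornstein--Uhlenbeck processes.

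\section{Main Results}

\subsection{The Market}
Let $W$ be a Brownian motion in $\R^{d+d'}$ under the physical probability $\PP$, with its natural filtration $(\F_t)$. Split vectors as $\beta=\beta^\parallel+\beta^\perp$, where $\beta^\parallel$ retains the first $d$ coordinates. The state variable lives on $E=\R^k/\mathbb Z^k$ and follows
\[
dY_t=b(Y_t)\,dt+a(Y_t)\,dW_t .
\]
The safe rate is $r(Y_t)$. The risky assets span $W^\parallel$, with price of risk $\theta=\theta^\parallel$, so the market is complete if $d'=0$. A portfolio is identified with its volatility vector $\pi=\pi^\parallel$, a progressive, locally square-integrable process. Wealth satisfies
\[
dX_t/X_t=r(Y_t)\,dt+\pi_t\cdot(\theta(Y_t)\,dt+dW_t).
\]

\begin{ass}\label{a:market}
The functions $b,a,r,\theta$ are smooth on $E$, and $aa^\top$ is positive definite.
\end{ass}

Let $\cL$ be the generator of $Y$ and $\nu$ its invariant law. For each risk aversion $\gamma>0$, consider the ergodic HJB equation
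\begin{equation}\label{e:hjb}
\cL w+\tfrac12|a^\top\nabla w|^2+\tfrac{1-\gamma}{2\gamma}\big|\theta+(a^\top\nabla w)^\parallel\big|^2+(1-\gamma)r=\Lambda .
\end{equation}
This is a uniformly elliptic equation on the torus with a smooth, coercive, quadratic Hamiltonian. It is classical that it has a unique solution $(w_\gamma,\Lambda(\gamma))$ with $w_\gamma$ smooth and of mean zero \citep[see][]{BS,BF}. The solution is smooth in $\gamma$, by the implicit function theorem and the Fredholm alternative. The long-run isoelastic portfolio is
\[
\pi_\gamma=\tfrac1\gamma\big(\theta+(a^\top\nabla w_\gamma)^\parallel\big).
\]

\begin{ass}\label{a:nd}
For every $\gamma>0$ there is $y\in E$ such that $\pi_\gamma(y)$ is not in the range of $a(y)^\top$.
\end{ass}

In words, the shocks to the state do not fully explain the returns of $\pi_\gamma$. This holds if, in some state, a portfolio uncorrelated with $Y$ earns a nonzero premium. In particular it holds in the Black--Scholes model with $\theta\ne0$ and a dummy state. It also holds if the state shocks span no nonzero portfolio and no $\pi_\gamma$ vanishes identically. \emph{Assumptions \ref{a:market} and \ref{a:nd} are in force throughout the paper.}

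Three growth rates govern the results:
\begin{gather*}
g(\gamma)=\int_E\big(r+\pi_\gamma\cdot\theta-\tfrac12|\pi_\gamma|^2\big)\,d\nu,\qquad v(\gamma)=-\Lambda'(\gamma),\\
c(\gamma_1,\gamma_2)=\frac{\Lambda(\gamma_1)-\Lambda(\gamma_2)}{\gamma_2-\gamma_1}.
\end{gather*}
The portfolio $\pi_\gamma$ grows at rate $g(\gamma)$ under the physical probability, and at rate $v(\gamma)$ under its myopic probability (Lemma \ref{l:iso}). The rate $c$ is the average of $v$ over $[\gamma_1,\gamma_2]$.

Fix any interval $I=[\gamma_-,\gamma_+]\subset(0,\infty)$. Let $\cU$ be the class of utilities $U\in C^1(0,\infty)$ such that $U'>0$ and all difference quotients of $\xi\mapsto\log U'(e^\xi)$ lie in $-I$. For twice differentiable $U$, this means that $-xU''(x)/U'(x)\in I$. Denote by $\pi^T$ and $X^T$ the portfolio and the wealth that maximize $\E[U(X_T)]$, given $X_0=x$ and $Y_0=y$.

\subsection{Fronts and Traps}
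Let $\cV$ be the set of continuous $f:\R\times E\to\R$ whose difference quotients in the first variable lie in $-I$. Each such $f$ describes a state-dependent utility with marginal $\exp f(\log x,y)$. When this utility is maximized at horizon $t$ from $Y_0=y$, let $\cT_tf(\xi,y)$ be the logarithm of the marginal value at capital $e^\xi$.

A continuous function $\psi$ on $[0,\infty)\times\R\times E$ is a \emph{horizon-free solution} if $\psi(t,\cdot)\in\cV$ and $\psi(s,\cdot)=\cT_{t-s}\psi(t,\cdot)$ for all $s\le t$. The portfolios that are optimal from unit capital for the utilities $\psi(t,\cdot)$ then agree on their common dates, and they define the \emph{policy} of $\psi$. The basic examples are
\[
\psi_\gamma(t,\xi,y)=-\gamma\xi-\Lambda(\gamma)t+w_\gamma(y),
\]
with policy $\pi_\gamma(Y)$. The next solutions join two of these.

\begin{prop}\label{p:front}
Let $\gamma_1<\gamma_2$ belong to $I$, and set $c=c(\gamma_1,\gamma_2)$. There is a unique horizon-free solution $\Phi$ such that $\Phi-\max(\psi_{\gamma_1},\psi_{\gamma_2})\to0$ uniformly as $|\xi-ct|\to\infty$. It satisfies
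\[
\Phi(t,\xi,y)=\Phi(0,\xi-ct,y)-(\gamma_1c+\Lambda(\gamma_1))\,t .
\]
\end{prop}

The translates $\Phi(t,\xi+h,y)$, $h\in\R$, are the \emph{fronts} of the pair $(\gamma_1,\gamma_2)$. Their policies depend only on the state and on the distance of log wealth from a line of slope $c$. Risk aversion is close to $\gamma_1$ far above the line, and close to $\gamma_2$ far below it.

\begin{defn}
A pair $\gamma_1<\gamma_2$ is a \emph{trap} if
\begin{equation}\label{e:trap}
g(\gamma_1)<c(\gamma_1,\gamma_2)<g(\gamma_2). \tag{TRAP}
\end{equation}
Let $\Iso=\{\psi_\gamma:\gamma\in I\}$, and let $\Trap$ be the set of fronts of all traps in $I$.
\end{defn}

\subsection{The Lifetime Turnpike}
For a horizon-free solution $\psi$, let $\pi^{\psi,j}$ be its policy launched at date $j$ from the state $Y_j$. The distance of the optimal portfolio from a set $\cS$ of solutions, on windows of length $L$, is measured by
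\begin{gather*}
d_L(j,\cS)=\inf_{\psi\in\cS}\E\Big[\int_j^{j+L}|\pi^T_t-\pi^{\psi,j}_t|^2dt\,\Big|\,\F_j\Big],\\
\Delta^T_L(\cS)=\frac1T\sum_{j=0}^{\lfloor T-L\rfloor}\E[d_L(j,\cS)] .
\end{gather*}
Expectations without a superscript are under $\PP$.

\begin{thm}[Lifetime Turnpike]\label{t:life}
Let Assumptions \ref{a:market} and \ref{a:nd} hold. Then, for every $L>0$,
\[
\lim_{T\to\infty}\ \sup_{U\in\cU,\ x>0,\ y\in E}\ \Delta^T_L(\Iso\cup\Trap)=0 .
\]
\end{thm}

This result places no sign condition on the interest rate. The next one shows that every trap occurs.

\begin{thm}[Traps]\label{t:trap}
Let Assumptions \ref{a:market} and \ref{a:nd} hold, and let $(\gamma_1,\gamma_2)$ be a trap in $I$, with $c=c(\gamma_1,\gamma_2)$. Let $U\in\cU$ be such that $U'(x)/(x^{-\gamma_1}+x^{-\gamma_2})$ is bounded away from $0$ and $\infty$. Set $\zeta_t=\log X^T_t+c(T-t)$.
\begin{enumerate}
\item[a)] There are $\alpha,C>0$ such that, for all $x,y$ and $0\le u\le t\le T$,
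\[
\E\big[e^{\alpha|\zeta_t|}\,\big|\,\F_u\big]\le C\big(1+e^{\alpha|\zeta_u|-(t-u)/C}\big).
\]
\item[b)] If $\cS$ is the set of fronts of $(\gamma_1,\gamma_2)$, then $\Delta^T_L(\cS)\to0$ for every $L$.
\item[c)] If $\zeta_{sT}/T\to0$ in probability for some $s\in[0,1)$, then $\liminf_{T\to\infty}\Delta^T_L(\Iso)>0$ for some $L$.
\end{enumerate}
The initial capital may depend on $T$.
\end{thm}

With $x=e^{-cT}$, part c) applies with $s=0$, and part a) keeps $\zeta_t$ bounded in probability from the first date to the last. Together, the two theorems yield an exact criterion.

\begin{cor}
Theorem \ref{t:life} holds with $\Iso$ in place of $\Iso\cup\Trap$ if and only if $I$ contains no trap.
\end{cor}

\subsection{Glide Paths}
It remains to determine which turnpike is used at each date. Since $\cU$ is invariant under changes in the unit of wealth, take $x=1$. Consider $U_n\in\cU$ and $T_n\to\infty$ such that
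\begin{equation}\label{e:ell}
\frac1{T_n}\log\frac{U_n'(e^{T_nz})}{U_n'(1)}\longrightarrow\ell(z),\qquad z\in\R .
\end{equation}
By the Arzel\`a--Ascoli theorem, every sequence has a subsequence of this kind. For $s\in[0,1)$ and $z\in\R$, define
\begin{equation}\label{e:J}
\begin{gathered}
J(s,z,\gamma)=\ell\big(z+(1-s)v(\gamma)\big)+(1-s)\big(\gamma v(\gamma)+\Lambda(\gamma)\big),\\
\Psi(s,z)=\max_{\gamma>0}J(s,z,\gamma),
\end{gathered}
\end{equation}
and let $\cM(s,z)$ be the set of maximizers. Lemma \ref{l:iso} shows that $v'<0$. Since $\partial_\gamma J=(1-s)v'(\gamma)(\gamma+\ell')$ almost everywhere, $\cM(s,z)$ is a nonempty subset of $I$.

\begin{defn}
A \emph{glide path} is a Lipschitz function $z:[0,1]\to\R$, with $z(0)=0$, such that for almost every $s$ one of the following holds:
\begin{enumerate}
\item[i)] $\cM(s,z(s))=\{\gamma\}$ and $\dot z(s)=g(\gamma)$;
\item[ii)] $\cM(s,z(s))=\{\gamma_1,\gamma_2\}$ with $\gamma_1<\gamma_2$, and $\dot z(s)=c(\gamma_1,\gamma_2)$ lies in the closed interval with endpoints $g(\gamma_1)$ and $g(\gamma_2)$.
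\end{enumerate}
\end{defn}

\begin{thm}[Glide Paths]\label{t:glide}
Let Assumptions \ref{a:market} and \ref{a:nd} hold, and let $U_n\in\cU$ satisfy \eqref{e:ell}. Set $z^n(s)=T_n^{-1}\log X^{T_n}_{sT_n}$.
\begin{enumerate}
\item[a)] Under $\PP$, the laws of $z^n$ are tight in $C[0,1]$, and every limit law is carried by glide paths.
\item[b)] If $s<1$, $z^n(s)$ converges in probability to a constant $z$, and $\cM(s,z)=\{\gamma\}$, then for every $L$
\[
\lim_{n\to\infty}\E\int_{sT_n}^{sT_n+L}|\pi^{T_n}_t-\pi_\gamma(Y_t)|^2dt=0 .
\]
\end{enumerate}
\end{thm}

When b) applies, we say that the investor \emph{uses risk aversion $\gamma$ at $s$}. The case $s=0$ is an explicit turnpike in the sense of \citet{GKRX}. We do not claim that glide paths are always unique, but they are in the following case.

\begin{cor}\label{c:two}
Let $\min r>0$. Let $U\in\cU$ be such that $-\log U'(x)/\log x$ tends to $\gamma_\infty$ as $x\uparrow\infty$ and to $\gamma_0$ as $x\downarrow0$. Then there is a unique glide path $z$, and $T^{-1}\log X^T_{sT}\to z(s)$ uniformly in $s$, in $\PP$-probability.
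\begin{enumerate}
\item[a)] If $g(\gamma_\infty)\ge0$ or $\gamma_0=\gamma_\infty$, the investor uses $\gamma_\infty$ at all $s<1$.
\item[b)] If $g(\gamma_\infty)<0$ and $\gamma_0>\gamma_\infty$, set $c=c(\gamma_\infty,\gamma_0)$. The investor uses $\gamma_\infty$ before $s^*=c/(c-g(\gamma_\infty))$. After $s^*$, $\dot z=\min\{g(\gamma_0),c\}$. The investor then uses $\gamma_0$ if $g(\gamma_0)<c$, and moves along a trap if $g(\gamma_0)>c$.
\item[c)] If $g(\gamma_\infty)<0$ and $\gamma_0<\gamma_\infty$, the investor uses $\gamma_\infty$ until $s^*=v(\gamma_\infty)/(v(\gamma_\infty)-g(\gamma_\infty))$. Risk aversion then decreases continuously, following
\[
(1-s)\,\Lambda''(\gamma)\,\dot\gamma=g(\gamma)-v(\gamma),
\]
and it remains at $\gamma_0$ if it reaches this value.
\end{enumerate}
\end{cor}

With a rate of convergence for marginal utility, even the errors accumulated over the whole horizon vanish. Let $X^{0,T}$ and $\pi^{0,T}$ be optimal at horizon $T$, from unit capital, for the constant risk aversion $\gamma$.

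\begin{thm}[Uniform Turnpike]\label{t:unif}
Let Assumptions \ref{a:market} and \ref{a:nd} hold, and let $\min r>0$. Let $U\in\cU$ satisfy $x^\gamma U'(x)=1+o(1/\log x)$ as $x\uparrow\infty$. If $g(\gamma)>0$, which is always the case for $\gamma\ge1$, then in $\PP$-probability
\[
\sup_{t\le T}\Big|\frac{X^T_t}{X^{0,T}_t}-1\Big|\to0,\qquad\int_0^T|\pi^T_t-\pi^{0,T}_t|^2dt\to0 .
\]
If $g(\gamma)<0$, the first convergence fails for $U'(x)=x^{-\gamma}+x^{-1}$.
\end{thm}

\subsection{Applications}
The following criterion locates traps in two classes of markets.

\begin{prop}\label{p:crit}
\begin{enumerate}
\item[a)] A complete market has no traps.
\item[b)] Let $r$ be constant, and let $Y$ be driven by $W^\perp$ alone. Set
\[
\mu(q)=\lim_{t\to\infty}\frac1t\log\E\exp\Big(\frac q2\int_0^t|\theta(Y_u)|^2du\Big).
\]
Then some pair in $(0,\infty)$ is a trap if and only if $\mu(q)-\mu(-q)<2q\mu'(0)$ for some $q\in(0,1)$. In particular, $\mu'''(0)<0$ suffices.
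\end{enumerate}
\end{prop}

Negative skewness arises when opportunities are usually good but occasionally dry up. The next example revisits the target-date fund of \citet{GKRX} in such a market.

\begin{exa}
Let $d=d'=k=1$, $r=0.01$, and $dY_t=\eps\,dW^2_t$. Let $\theta^2$ have minimum $0$, maximum $1$, and mean $0.9$. A fund maximizes the welfare of two clients with risk aversions $\gamma_1=0.4$ and $\gamma_2=10$, so that $U'(x)=x^{-0.4}+x^{-10}$.

The Rayleigh--Ritz formula gives $\mu(q)\to q^+/2$ as $\eps\downarrow0$. Hence, by \eqref{e:uncorr} below,
\[
g(\gamma_1)=-0.5525,\qquad c(\gamma_1,\gamma_2)\to0.088125,\qquad g(\gamma_2)=0.0955 .
\]
Fix a small $\eps$, so that \eqref{e:trap} holds, and start from unit capital. By Corollary \ref{c:two}, the fund acts for the first client until $s^*\approx0.14$. Theorem \ref{t:trap} shows that it is trapped from then on, and that $\log X^T_T$ is bounded in probability as $T\to\infty$. Investing alone, the first client would typically end with exponentially small wealth, and the second with exponentially large wealth.
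\end{exa}

\section{Compactness of Value Functions}

Below, $C$ and $\alpha$ denote large and small positive constants. They may change from line to line, and depend only on the market, on $I$, and on the parameters fixed in each statement. A variable $V$ has \emph{exponential tails} if the expectation of $e^{\alpha|V|}$ is at most $C$. The symbols $O_p$ and $o_p$ refer to the probability under discussion. Under Assumption \ref{a:market}, $Y_t$ has for $t>0$ a positive transition density, continuous in all its arguments.

\subsection{Controls and myopic probabilities}
Let $N$ be the wealth of the portfolio $\theta(Y)$, with $N_0=1$. For a progressive, locally square-integrable $\beta$, set
\[
M=\mathcal E\Big(\int\beta^\parallel\cdot dW\Big),\quad\bar M=\mathcal E\Big(\int\beta^\perp\cdot dW\Big),\quad X=NM,\quad Z=\bar M/N .
\]
Then $X$ is the wealth of $\theta+\beta^\parallel$, and $Z$ is a deflator. Call $\beta$ a \emph{control} if $XZ$ is a martingale. Its myopic probability $\Q$ has density $XZ$.

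For two controls, $A=M^2/M^1$ and $B=\bar M^2/\bar M^1$ are positive local martingales under $\Q^1$, and $AB$ is the density of $\Q^2$ with respect to $\Q^1$. H\"older's inequality and the exponential supermartingale give, for $\gamma>0$,
\begin{gather}
\E^{\Q^1}[A_t]\le1,\qquad\E^{\Q^1}[B_t]\le1,\qquad\E^{\Q^1}\big[(A_t^\gamma B_t)^{\frac1{1+\gamma}}\big]\le1,\label{e:num}\\
\E^{\Q^1}\Big[\sqrt{A_tB_t}\,\exp\Big(\frac18\int_0^t|\beta^2-\beta^1|^2du\Big)\Big]\le1.\label{e:hell}
\end{gather}

Write $G_\gamma\beta=\gamma\beta^\parallel+\beta^\perp$ and $\beta_\gamma=G_\gamma^{-1}(a^\top\nabla w_\gamma+(1-\gamma)\theta)$. The bounded control $\beta_\gamma(Y)$ has portfolio $\pi_\gamma$. Denote its objects by $X^\gamma,Z^\gamma,\Q^\gamma$. It\^o's formula and \eqref{e:hjb} show that, for any control $\beta$ and $\delta=\beta-\beta_\gamma(Y)$,
\begin{equation}\label{e:C}
\begin{aligned}
\cC^\gamma_t&:=\gamma\log(X_t/X^\gamma_t)+\log(Z_t/Z^\gamma_t)\\
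&=\gamma\log X_t+\log Z_t+\Lambda(\gamma)t-w_\gamma(Y_t)+w_\gamma(Y_0)\\
&=\int_0^tG_\gamma\delta\cdot(dW-\beta\,du)+\frac12\int_0^t\delta\cdot G_\gamma\delta\,du .
\end{aligned}
\end{equation}
Since $W-\int\beta\,du$ is a $\Q$-Brownian motion, for small $\alpha$
\begin{equation}\label{e:cost}
\E^\Q\Big[\exp\Big(\alpha^2\int_0^t|\beta-\beta_\gamma|^2du-\alpha\,\cC^\gamma_t\Big)\Big]\le1 .
\end{equation}

\begin{lem}\label{l:iso}
\begin{enumerate}
\item[i)] $\Lambda''>0$ and $v\ge\min r$. There is a smooth $\chi_\gamma$ such that $\log X^\gamma_t-g(\gamma)t+\chi_\gamma(Y_t)$ is a $\PP$-martingale with bounded volatility. The analogous statement holds under $\Q^\gamma$ with rate $v(\gamma)$. In particular, distinct $\gamma$ have distinct $\beta_\gamma$.
\item[ii)] Let $K(y)$ be the orthogonal projection on $\ker a(y)$. Under $\PP$, conditionally on a $\sigma$-field that contains the path of $Y$, $\log X^\gamma_t$ is Gaussian with variance $\int_0^t|K\pi_\gamma|^2(Y_u)du$. Consequently $(\log X^\gamma_t,Y_t)$ has full support for $t>0$, and for every $R$
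\[
\lim_{t\to\infty}\ \sup_{\gamma\in I,\,y\in E,\,h\in\R}\PP(|\log X^\gamma_t-h|\le R)=0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Equation \eqref{e:hjb} reads
\[
\cL w+\max_\beta\big\{\beta\cdot a^\top\nabla w+(1-\gamma)\big(r+\tfrac12|\theta+\beta^\parallel|^2\big)-\tfrac12|\beta|^2\big\}=\Lambda,
\]
with maximizer $\beta_\gamma$. Let $\cL_\gamma=\cL+a\beta_\gamma\cdot\nabla$, and let dots denote derivatives in $\gamma$. Differentiation gives $G_\gamma\dot\beta_\gamma=a^\top\nabla\dot w_\gamma-\pi_\gamma$ and
\[
\cL_\gamma\dot w_\gamma-r-\tfrac12|\pi_\gamma|^2=\Lambda',\qquad\cL_\gamma\ddot w_\gamma+\dot\beta_\gamma\cdot G_\gamma\dot\beta_\gamma=\Lambda''.
\]
Integrate against the invariant law of $\cL_\gamma$, which has a positive density. Assumption \ref{a:nd} gives $\dot\beta_\gamma\not\equiv0$, so $\Lambda''>0$. Moreover, $v$ is the mean of $r+\frac12|\pi_\gamma|^2$, which is the drift of $\log X^\gamma$ under $\Q^\gamma$. Solving the Poisson equations for $\cL$ and $\cL_\gamma$ completes i).

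For ii), let $W'$ be an independent copy of $W$. Then $\int(1-K)dW+\int K\,dW'$ and $\int K\,dW+\int(1-K)dW'$ are independent Brownian motions. The first one determines $Y$ and $\int\pi_\gamma\cdot(1-K)dW$, while $\int K\pi_\gamma\cdot dW$ is an integral against the second. This proves conditional normality. By Assumption \ref{a:nd}, $K\pi_\gamma\ne0$ on an open set, which $Y$ can visit on its way to any other open set. Hence the support is full. Finally, $\int|K\pi_\gamma|^2d\nu$ is bounded away from zero on $I$, so the variance diverges in probability, uniformly in $\gamma$ and $y$.
\end{proof}

\subsection{Optimal controls}
We use the following duality theorem \citep{Most}. Suppose that an equivalent martingale measure exists, that a random utility is strictly concave, increasing, continuously differentiable and satisfies the Inada conditions, and that its primal and dual value functions are finite. Then the value $u$ is differentiable and an optimal wealth $xX$ exists. Moreover, $Z_T=U'(xX_T)/u'(x)$ satisfies $\E[Z_TX_T]=1\ge\E[Z_TX'_T]$ for every wealth $X'$ with unit capital.

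This theorem applies to each $f\in\cV$. Indeed, $r$ and $\theta$ are bounded, and the utility and its conjugate are bounded by sums of powers. Write $X_TZ_T=\mathcal E(\int\beta\cdot dW)_T$. Under the resulting $\Q$, the ratio of $X_T$ to $N_TM_T$ and its inverse both have mean at most one, so the ratio equals one. Thus there is an \emph{optimal control}, which satisfies
\begin{equation}\label{e:foc}
\cT_Tf(\xi,y)+\log Z_T=f(\xi_T,Y_T),\qquad\text{where }\xi_t=\xi+\log X_t .
\end{equation}
The next lemma, applied to a constant sequence, shows that \eqref{e:foc} determines both the constant and the control. In particular, \eqref{e:C} confirms that $\psi_\gamma$ is a horizon-free solution with control $\beta_\gamma$.

\begin{lem}\label{l:stab}
For $i=1,2$, let $F^i$ be $\F_T$-measurable random functions with difference quotients in $-I$. Let controls $\beta^i$ and constants $\lambda^i$ satisfy
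\[
\lambda^i+\log\bar M^i_T=F^i(\log M^i_T).
\]
Let all these objects, including $T$, depend on $n$. Suppose that $e^i=(F^2-F^1)(\log M^i_T)\to0$ in $\Q^i$-probability for both $i$. Then $\lambda^2-\lambda^1\to0$, and $\int_0^T|\beta^2-\beta^1|^2dt\to0$ in both probabilities.
\end{lem}

\begin{proof}
By symmetry, assume $\lambda=\lambda^2-\lambda^1\le0$. Put $A=A_T$, $\tilde B=e^\lambda B_T$, and $V=(A-1)(\tilde B-1)$. By \eqref{e:num}, $\E^{\Q^1}[V]\ge0$. For each $i$,
\[
\log\tilde B=-\Gamma^i\log A+e^i\qquad\text{with a random }\Gamma^i\in I .
\]
Hence $V>0$ implies $\gamma_-|\log A|+|\log\tilde B|\le\min_i|e^i|$. Also $V\le1+A_TB_T$. Therefore, for $\eps\le1$,
\[
\E^{\Q^1}[V^+]\le C\eps^2+\Q^1(|e^1|>\eps)+\Q^2(|e^2|>\eps).
\]
It follows that $V\to0$ in $L^1(\Q^1)$. Since $e^1\to0$, both $A$ and $\tilde B$ tend to $1$ in $\Q^1$-probability. Now $e^\lambda=\E^{\Q^1}[A\tilde B]\ge1-o(1)$, so $\lambda\to0$ and $A_TB_T\to1$. Thus $\Q^1-\Q^2\to0$ in total variation, and \eqref{e:hell} concludes the proof.
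\end{proof}

Equation \eqref{e:foc} has this form, with $F(h)=\log N_T+f(\xi+\log N_T+h,Y_T)$. Note that the initial state enters only through $F$.

\begin{lem}\label{l:basic}
Fix $L$ and $R$. Let $f\in\cV$ and $t\le L$, and let $\beta$ be the optimal control at horizon $t$ from $(\xi,y)$.
\begin{enumerate}
\item[i)] With $\kappa=\min(1,\gamma_-)/2$ and $\|V\|_p=\E[|V|^p]^{1/p}$,
\[
C^{-1}\|e^{f(\xi,Y_t)}\|_\alpha\le e^{\cT_tf(\xi,y)}\le C\|e^{f(\xi,Y_t)}\|_{1/\kappa}.
\]
\item[ii)] If $f(\xi,\cdot)$ has oscillation at most $R$, then $\int_0^t|\beta|^2du$ and the suprema of $|\log M|$, $|\log\bar M|$, $|\log N|$ have exponential tails under both $\PP$ and $\Q$.
\item[iii)] If $f_n\in\cV$ converge to $f$ locally uniformly and $(\xi_n,y_n)\to(\xi,y)$, then $\cT_tf_n(\xi_n,y_n)\to\cT_tf(\xi,y)$. The optimal controls and portfolios converge in $L^2(du\otimes\PP)$, and the myopic probabilities converge in total variation.
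\item[iv)] $\cT_tf\in\cV$, and for $u\le t$, almost surely,
\begin{equation}\label{e:dpp}
\cT_tf(\xi,y)+\log Z_u=\cT_{t-u}f(\xi_u,Y_u).
\end{equation}
After time $u$, $\beta$ is the optimal control from $(\xi_u,Y_u)$. Moreover, $\cT_u\cT_{t-u}=\cT_t$.
\end{enumerate}
\end{lem}

\begin{proof}
Set $D=f(\xi,Y_t)-\cT_tf(\xi,y)$ and $\rho=\log(M_t\bar M_t)$. By \eqref{e:foc}, for a random $\Gamma\in I$,
\[
D-2\kappa\rho=(\Gamma-2\kappa)\log M_t+(1-2\kappa)\log\bar M_t+(\Gamma-1)\log N_t .
\]
The first two coefficients are nonnegative. Under $\PP$, the variables $M_t$ and $\bar M_t$ have mean at most one, and $|\log N_t|$ has all exponential moments. Under $\Q$, their inverses have mean at most one, and $\exp(p|\log N_t|-\rho)$ has bounded mean for each $p$. Hence
\[
\kappa\rho-V'\le D\le2\kappa\rho+V,
\]
where $V$ has exponential tails under $\PP$, and $V'$ under $\Q$. Since $\E[e^\rho]=1$, the upper bound gives $\E[e^{\alpha D}]\le C$. The lower bound gives $\frac12\le\Q(V'\le C)\le\E[e^{(D+C)/\kappa}]$. This proves i).

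In ii), $D$ is bounded by i). Thus $\rho^-$ has exponential tails under $\PP$, and $\rho^+$ under $\Q$. Apply \eqref{e:hell} to the controls $0$ and $\beta$, in both orders, to obtain the claim for $\int|\beta|^2du$. The three logarithms have drift and quadratic variation bounded by $C(1+\int|\beta|^2du)$ under both probabilities, so their tails follow.

In iii), the functions $F_n$ converge to $F$ locally uniformly in $\PP$-probability. By ii), they also do so under $\Q_n$ and $\Q$, and $\log M^n_t$ is tight under $\Q_n$. Lemma \ref{l:stab} applies, and ii) provides the uniform integrability for convergence in $L^2$.

For iv), compare the optimal control $\beta^1$ from $\xi$ with the optimal control $\beta^2$ from $\xi+h$, where $h>0$. Let $\lambda=\cT_tf(\xi+h,y)-\cT_tf(\xi,y)$. Then
\[
\lambda+\log B_t=-\Gamma(h+\log A_t),\qquad\Gamma\in I .
\]
The process $(e^hA-1)(e^\lambda B-1)$ is a $\Q^1$-submartingale. Its final value is negative, unless $e^hA_t=1$. By optional sampling, if the continuous process $e^hA$ hits $1$, then it ends at $1$. Thus $e^hA_t\ge1$, and
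\[
e^{\lambda+\gamma_-h}A_t^{\gamma_-}B_t\le1\le e^{\lambda+\gamma_+h}A_t^{\gamma_+}B_t .
\]
Using \eqref{e:num} in both orders gives $-\gamma_+h\le\lambda\le-\gamma_-h$. Together with iii), this shows that $\cT_tf\in\cV$.

Finally, for almost every path up to time $u$, the shifted $\beta$ is a control that satisfies \eqref{e:foc} from $(\xi_u,Y_u)$, with the left side of \eqref{e:dpp} as its constant. Uniqueness gives the remaining claims.
\end{proof}

\subsection{Compactness}
From now on, a \emph{value function} is $\psi(t,\cdot)=\cT_{T-t}f$, $t\le T$, where $f\in\cV$ does not depend on $y$. Translating a value function forward in time or in $\xi$, or adding a constant, produces another one. Along an optimal path started at $p=(t,\xi,y)$, with elapsed time $u$, equations \eqref{e:C} and \eqref{e:dpp} give
\begin{equation}\label{e:D}
(\psi-\psi_\gamma)(t+u,\xi_u,Y_u)=(\psi-\psi_\gamma)(p)+\cC^\gamma_u .
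\end{equation}
The same identity holds for horizon-free solutions.

\begin{lem}\label{l:comp}
All value functions satisfy
\begin{equation}\label{e:osc}
|\psi(t,\xi,y)-\psi(t',\xi,y')|\le C\qquad\text{for }|t-t'|\le1 .
\end{equation}
After subtraction of constants, any sequence of value functions with diverging horizons has a locally uniformly convergent subsequence. The limits are uniformly continuous horizon-free solutions, and they form a compact set modulo constants.
\end{lem}

\begin{proof}
\noindent\underline{Step 1: Oscillation.} Fix $\xi$, and let $\overline\psi(t)$ and $\underline\psi(t)$ be the maximum and minimum over $y$. By Lemma \ref{l:basic} i), for $t\le t'\le t+1$,
\[
\overline\psi(t)\le\overline\psi(t')+C,\qquad\underline\psi(t)\ge\underline\psi(t')-C .
\]
The density of $Y_1$ is bounded above and below. As in Moser's Harnack inequality, interpolate the norm of order $1/\kappa$ between those of orders $\alpha$ and $\infty$. With $\vartheta=\alpha\kappa$, this gives
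\[
\overline\psi(t)\le C+(1-\vartheta)\overline\psi(t+1)+\vartheta\underline\psi(t).
\]
Hence $(\overline\psi-\underline\psi)(t)\le C+(1-\vartheta)(\overline\psi-\underline\psi)(t+1)$. The oscillation vanishes at $T$, so \eqref{e:osc} follows.

\smallskip
\noindent\underline{Step 2: Equicontinuity.} Suppose that a normalized sequence $\psi_n$ is not equicontinuous at $(t_0,\xi_0,y_0)$. Pass to a subsequence along which the failure persists. We may also assume that, for every $j$, the supremum and infimum of $\psi_n(\cdot,\xi,\cdot)$ over the ball of radius $1/j$ about $(t_0,y_0)$ converge locally uniformly in $\xi$. As $j\to\infty$, these limits tend to functions $\overline f$ and $\underline f$ with difference quotients in $-I$, and $\overline f(\xi_0)>\underline f(\xi_0)$.

We use the touching device of viscosity solutions. Arbitrarily near $\xi_0$ there is a point $\xi'$ at which a parabola $\varphi$ touches $\overline f$ from above. Choose $(t_n,y_n)\to(t_0,y_0)$ with $\psi_n(t_n,\xi',y_n)\to\overline f(\xi')$, and any $s_n\downarrow t_0$ with $s_n>t_n$. Run the optimal control from $(t_n,\xi',y_n)$ until $s_n$, and set
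\[
H_t=\varphi(\xi_t)-\psi_n(t_n,\xi',y_n)-\log Z_t .
\]
Stop when $H$ reaches $1$, when $\xi_t$ leaves a fixed neighborhood of $\xi'$ on which $\varphi'\le-\gamma_-/2$, or when $Y$ leaves a ball about $y_0$. Let this ball shrink so slowly that the last event has vanishing probability.

The process $H$ starts at $o(1)$, and by \eqref{e:dpp} it stays above $-o(1)$ until it is stopped. Its volatility is $\varphi'(\theta+\beta^\parallel)+\theta-\beta^\perp$, whose square is at least $\alpha|\beta|^2-C$. Its drift is bounded by $C(1+|\beta|^2)$. Thus, for a large constant $R$, the drift of $e^{-RH}$ is at least $e^{-RH}(|\beta|^2-C)$. The expected increment of $e^{-RH}$ is at most $o(1)$, so $\E\int|\beta|^2dt\to0$ up to the stopping time. Hence $\xi_t$ and $\log Z_t$ barely move, no stopping occurs with probability tending to one, and
\[
\psi_n(s_n,\xi',Y_{s_n})\to\overline f(\xi')\quad\text{in probability.}
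\]
Touching $\underline f$ from below gives the same statement with limit $\underline f(\xi'')$, for some $\xi''$ near $\xi_0$ and other starting points $(t_n',y_n')\to(t_0,y_0)$. If $s_n$ decreases slowly enough, the two laws of $Y_{s_n}$ merge in total variation. Then $\overline f(\xi')-\underline f(\xi'')\le\gamma_+|\xi'-\xi''|$, which is false for $\xi',\xi''$ close to $\xi_0$.

The Arzel\`a--Ascoli theorem now applies. By translation invariance, the modulus of continuity is uniform. Limits are horizon-free solutions by Lemma \ref{l:basic} iii), and a diagonal argument shows that they form a compact set.
\end{proof}

By \eqref{e:osc}, Lemma \ref{l:basic} ii) holds conditionally on every window of bounded length. In particular, over each unit window the density of $\Q$ is bounded below with high $\PP$-probability. For $\gamma\ne\gamma'$, the conditional $\Q$-mean of $\int|\beta_\gamma-\beta_{\gamma'}|^2(Y)dt$ over such a window is therefore bounded away from zero. The law of large numbers for martingales gives, uniformly over solutions that satisfy \eqref{e:osc},
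\begin{equation}\label{e:sep}
\lim_{u\to\infty}\Q\Big(\int_0^u|\beta_\gamma-\beta_{\gamma'}|^2(Y_t)\,dt\ge\alpha u\Big)=1 .
\end{equation}

\section{The Local Shape of Value Functions}

The maximizers in \eqref{e:J} depend on the utility only through its coarse profile $\ell$. This section shows that they nevertheless determine the value function on bounded windows. The argument finds a late date at which the investor is isoelastic under the myopic probability, and then carries this information back to the start.

\begin{prop}\label{p:shape}
Let $\psi_n$ be the value functions of a sequence that satisfies \eqref{e:ell}. Suppose that they converge to $\psi$ after subtraction of constants, and that $\cM=\cM(0,0)$ is finite. Then there are constants $m_\gamma\in[-\infty,\infty)$, $\gamma\in\cM$, such that
\begin{equation}\label{e:F}
\psi\ge\psi_\gamma+m_\gamma,\qquad\sum_{\gamma\in\cM}\exp\Big(\frac{\psi_\gamma+m_\gamma-\psi}{1+\gamma}\Big)\ge1 .
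\end{equation}
\end{prop}

\begin{proof}
Normalize the terminal data by $f_n(0)=0$. Write $\ell_n(z)=f_n(T_nz)/T_n$ and $J(\gamma)=J(0,0,\gamma)$. Fix $p=(t,\xi,y)$. Let $\beta,X,Z,\Q_n$ be optimal from $p$, over the remaining time $\tau_n=T_n-t$.

\smallskip
\noindent\underline{Step 1: The control is isoelastic on average.} Fix $\gamma>0$. Under $\Q^\gamma$, the ratios $X/X^\gamma$ and $Z/Z^\gamma$ at time $\tau_n$ are $O_p(1)$, by \eqref{e:num}. Since $f_n$ is decreasing and Lipschitz, \eqref{e:foc} and Lemma \ref{l:iso} give
\[
\psi_n(p)\ge f_n(\xi+\log X^\gamma_{\tau_n})-\log Z^\gamma_{\tau_n}-O_p(1)=T_nJ(\gamma)+o_p(T_n).
\]
Thus $\liminf\psi_n(p)/T_n\ge\max J$.

Now work under $\Q_n$, and set $\eta_n=T_n^{-1}\log X_{\tau_n}$. By \eqref{e:C} and \eqref{e:cost}, for every $\gamma>0$,
\begin{equation}\label{e:up}
\frac{\cC^\gamma_{\tau_n}}{T_n}=\ell_n(\eta_n)+\gamma\eta_n+\Lambda(\gamma)-\frac{\psi_n(p)}{T_n}+o(1)\ge-o_p(1).
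\end{equation}
Taking one $\gamma$ below $\gamma_-$ and one above $\gamma_+$ shows that $\eta_n$ is tight and that $\psi_n(p)/T_n$ is bounded. Let $\eta$ and $\lambda$ be their limits along a subsequence. Almost surely,
\[
\max J\le\lambda\le\ell(\eta)+\gamma\eta+\Lambda(\gamma)\qquad\text{for all }\gamma>0 .
\]
If $\eta>v(\gamma_-)$, choose $\gamma<\gamma_-$ with $v(\gamma)<\eta$. Since $z\mapsto\ell(z)+\gamma z$ is strictly decreasing, the right side is below $J(\gamma)$, which is impossible. The case $\eta<v(\gamma_+)$ is excluded in the same way.

Hence $\eta=v(\gamma)$ for some random $\gamma\in I$. For this $\gamma$ the right side is $J(\gamma)$, so $\gamma\in\cM$ and equality holds. By \eqref{e:up}, $\min_{\gamma\in\cM}\cC^\gamma_{\tau_n}=o_p(T_n)$. Then \eqref{e:cost} yields
\begin{equation}\label{e:avg}
\min_{\gamma\in\cM}\int_0^{\tau_n}|\beta-\beta_\gamma|^2du=o_p(T_n).
\end{equation}

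\smallskip
\noindent\underline{Step 2: An isoelastic window.} Let $\Gamma_n$ minimize $\int_0^{T_n/4}|\beta-\beta_\gamma|^2du$ over $\cM$. By \eqref{e:sep}, it coincides with the minimizer in \eqref{e:avg} with probability tending to one. Averaging over dates and a diagonal argument provide deterministic $u_n\in[T_n/4,T_n/2]$ such that, for every $L$,
\begin{equation}\label{e:win}
\E^{\Q_n}\Big[1\wedge\int_{u_n}^{u_n+L}|\beta-\beta_{\Gamma_n}|^2du\,\Big|\,\F_{u_n}\Big]\to0\quad\text{in $\Q_n$-probability.}
\end{equation}
Suppose that a horizon-free solution has optimal control $\beta_\gamma$ from some point at time zero. By \eqref{e:D} and the full support in Lemma \ref{l:iso}, it then differs from $\psi_\gamma$ by a constant. Note that $\Gamma_n$ is $\F_{u_n}$-measurable. Lemmas \ref{l:comp} and \ref{l:basic} iii) therefore turn \eqref{e:win} into the following statement: on each compact set, the oscillation of
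\begin{equation}\label{e:flat}
(\psi_n-\psi_{\Gamma_n})(t+u_n+\cdot,\ \xi_{u_n}+\cdot,\ \cdot)
\end{equation}
tends to zero in $\Q_n$-probability.

\smallskip
\noindent\underline{Step 3: Back to the start.} Along a subsequence, $\Q_n(\Gamma_n=\gamma)\to q_\gamma$, and $\sum q_\gamma=1$. Take another point $p'=(t',\xi',y)$ with the same state, and run its optimal control with the same Brownian motion. Let $A=X'_u/X_u$ and $B=Z'_u/Z_u$, at the elapsed time $u=u_n+|t-t'|$. By \eqref{e:dpp} and monotonicity, for $\eps>0$,
\begin{multline*}
\psi_n(p')-\psi_n(p)+\log B\\
\ge\psi_n\big(t'+u,\ \xi_u+\xi'-\xi+\log(A+\eps),\ Y_u\big)-\psi_n(t+u,\xi_u,Y_u).
\end{multline*}
Both $\log(A+\eps)$ and $\xi_u-\xi_{u_n}$ are tight, so \eqref{e:flat} applies to the right side. Write $D_\gamma=\psi-\psi_\gamma$. On $\{\Gamma_n=\gamma\}$ we obtain
\[
\gamma\log(A+\eps)+\log B\ge D_\gamma(p)-D_\gamma(p')-o_p(1).
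\]
By H\"older's inequality, $((A+\eps)^\gamma B)^{1/(1+\gamma)}$ has $\Q_n$-mean at most $1+\eps$. Let $n\to\infty$ and $\eps\downarrow0$, and then take the infimum over $t'$ and $\xi'$. This gives
\[
q_\gamma\le\exp\Big(\frac{m_\gamma(y)-D_\gamma(p)}{1+\gamma}\Big),\qquad\text{where }m_\gamma(y)=\inf_{t',\xi'}D_\gamma(t',\xi',y).
\]
Summing over $\gamma$ proves \eqref{e:F}, provided that $m_\gamma$ is constant.

By uniform continuity of $\psi$, the function $m_\gamma$ is either identically $-\infty$ or finite and continuous. In the latter case, \eqref{e:D} gives $\cC^\gamma_1\ge m_\gamma(Y_1)-D_\gamma(p)$ for the optimal control of $\psi$ from $p$. Apply \eqref{e:num} under $\Q^\gamma$, and take the infimum over $t$ and $\xi$:
\[
e^{m_\gamma(y)/(1+\gamma)}\ge\E^{\Q^\gamma}\big[e^{m_\gamma(Y_1)/(1+\gamma)}\big].
\]
At a minimum point $y$, this forces $m_\gamma$ to be constant.
\end{proof}

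\begin{lem}\label{l:two}
Let $\gamma_1<\gamma_2$ belong to $I$, and let $f(\xi)-\max(-\gamma_1\xi,-\gamma_2\xi)$ be bounded. Then the value functions with terminal datum $f$ satisfy
\[
\big|\psi(t,\xi,y)-\max_{i=1,2}\{-\gamma_i\xi+\Lambda(\gamma_i)(T-t)\}\big|\le C .
\]
\end{lem}

\begin{proof}
Set $D_i=\psi-\psi_{\gamma_i}-\Lambda(\gamma_i)T$. At time $T$, $|\min_iD_i|\le C$. By \eqref{e:D} and \eqref{e:num} under $\Q^{\gamma_i}$, $D_i(p)\ge-C$ at every starting point $p$. Under the optimal $\Q$ from $p$, some index $i$ has terminal value $D_i\le C$ with probability at least $1/2$. For this index, \eqref{e:num} gives $\frac12\exp\{(D_i(p)-C)/(1+\gamma_i)\}\le1$.
\end{proof}

If $\ell$ is affine with slope $-\gamma$, then $\cM=\{\gamma\}$ everywhere. Hence, if $\ell$ is the maximum of two affine functions with slopes $-\gamma_1$ and $-\gamma_2$, then $\cM\subset\{\gamma_1,\gamma_2\}$. For the data of Lemma \ref{l:two}, this inclusion holds for every limiting profile of translates of $f$.

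\begin{proof}[Proof of Proposition \ref{p:front}]
Take $f(\xi)=\max_i(-\gamma_i\xi)$, and translate its value functions so that $(0,-cT)$ becomes the origin. By Lemma \ref{l:two}, any limit $\Phi$ as $T\to\infty$ is at bounded distance from $\max_i\psi_{\gamma_i}$. It satisfies \eqref{e:F}. Both constants $m_{\gamma_i}$ are present and finite, because otherwise $\Phi$ would equal some $\psi_{\gamma_i}$ plus a constant. After a translation in $\xi$ and the addition of a constant, both are zero.

Put $D_i=\Phi-\psi_{\gamma_i}$ and $\zeta=\xi-ct$. Then $D_2-D_1=(\gamma_2-\gamma_1)\zeta+O(1)$, and \eqref{e:F} gives
\begin{equation}\label{e:exp}
0\le\Phi-\max(\psi_{\gamma_1},\psi_{\gamma_2})\le Ce^{-\alpha|\zeta|}.
\end{equation}
This proves existence.

Now let $\Phi$ be any solution as in the statement. Then $\min_iD_i$ is bounded, so \eqref{e:osc} holds with some constant. Along an optimal path, \eqref{e:D}, \eqref{e:cost}, and \eqref{e:sep} show that $D_1+D_2\to\infty$ in $\Q$-probability. Therefore
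\begin{equation}\label{e:esc}
|\zeta_u|\to\infty\quad\text{in $\Q$-probability, as }u\to\infty .
\end{equation}
The difference of two such solutions thus vanishes asymptotically along the optimal paths of both. Lemma \ref{l:stab}, with horizon $u\to\infty$, shows that they agree at every starting point.

Finally, $\gamma_1c+\Lambda(\gamma_1)=\gamma_2c+\Lambda(\gamma_2)$. Hence $\Phi(t+h,\xi+ch,y)+(\gamma_1c+\Lambda(\gamma_1))h$ is again such a solution, and uniqueness gives the stated form.
\end{proof}

\begin{cor}\label{c:shape}
Assume \eqref{e:ell}. Let $(t_n,\xi_n)/T_n\to(s,z)$, where $s<1$ and $\cM(s,z)$ has at most two elements. Then, modulo constants, every limit point of $\psi_n(t_n+\cdot,\xi_n+\cdot,\cdot)$ is either $\psi_\gamma$ with $\gamma\in\cM(s,z)$, or a front of the pair $\cM(s,z)$.
\end{cor}

\begin{proof}
The translated problems have the profile $(\ell(z+(1-s)\,\cdot)-\ell(z))/(1-s)$, whose maximizers at the origin form the set $\cM(s,z)$. Thus \eqref{e:F} holds. If only one $m_\gamma$ is finite, the limit is $\psi_\gamma+m_\gamma$. If two are finite, a translate of the limit satisfies \eqref{e:exp} up to a constant, so the limit is a front.
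\end{proof}

\section{Proof of the Turnpike Theorems}

By \eqref{e:esc}, wealth always escapes from a front under the myopic probability. This section studies its behavior under the physical probability.

\subsection{Fronts that do not trap}

\begin{lem}\label{l:ito}
Let $\beta,\beta^0$ be controls on $[0,T]$, with $T\ge1$ and $\E\int_0^T|\beta^0|^2dt\le CT$. Set $\cC=\gamma\log(X/X^0)+\log(Z/Z^0)$. If $|\cC|\le\eta$ up to a stopping time $\sigma\le T$, and $\eta$ is small enough, then
\[
\E\int_0^\sigma|\beta-\beta^0|^2dt\le C\eta^2T,\qquad\E\Big[\sup_{t\le\sigma}|\log(X_t/X^0_t)|\Big]\le C\eta T .
\]
\end{lem}

\begin{proof}
With $\delta=\beta-\beta^0$,
\[
d\cC=G_\gamma\delta\cdot\big(dW-(\beta^0+\tfrac12\delta)dt\big),\qquad d\log\frac X{X^0}=\delta^\parallel\cdot\big(dW-(\beta^0+\tfrac12\delta)dt\big).
\]
After localization, It\^o's formula for the square of $\cC$ gives
\[
\E\int_0^\sigma|G_\gamma\delta|^2dt\le\eta^2+C\eta\,\E\int_0^\sigma\big(|\delta||\beta^0|+|\delta|^2\big)dt .
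\]
Young's inequality yields the first bound. The Doob and Cauchy--Schwarz inequalities then yield the second.
\end{proof}

\begin{lem}\label{l:null}
Suppose that $(\gamma_1,\gamma_2)$ is not a trap. Let $\zeta_t=\xi_t-ct$ along the optimal paths of its front $\Phi$. Then, for every $R$, uniformly in the starting point,
\[
\lim_{L\to\infty}\frac1L\sum_{j<L}\PP(|\zeta_j|\le R)=0 .
\]
\end{lem}

\begin{proof}
By Proposition \ref{p:front} and Lemma \ref{l:basic}, $(\zeta_j,Y_j)$ is a homogeneous Markov chain whose kernel preserves bounded continuous functions. If the claim fails, some vague limit of averaged laws is nonzero. This limit is finite and subinvariant, hence invariant. So it suffices to rule out an invariant probability, which we do with a drift argument in the style of \citet{Lam}.

Assume $g(\gamma_1)\ge c$. The other case, $g(\gamma_2)\le c$, is symmetric. Start from a large $\zeta$, and let $\sigma$ be the first time $\zeta_t$ reaches $\zeta/2$, capped at $1$. By \eqref{e:D} and \eqref{e:exp}, $|\cC^{\gamma_1}|\le Ce^{-\alpha\zeta}$ up to $\sigma$. By Lemma \ref{l:basic} ii), $\PP(\sigma<1)\le Ce^{-\alpha\zeta}$. Lemma \ref{l:ito} and the Cauchy--Schwarz inequality give
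\[
\E\big[|\log(X_1/X^{\gamma_1}_1)|\big]\le Ce^{-\alpha\zeta}.
\]
Set $S_j=\zeta_j+\chi_{\gamma_1}(Y_j)$. By both parts of Lemma \ref{l:iso}, there is $\alpha>0$ such that, for large $S_0$,
\[
\E[S_1-S_0]\ge-Ce^{-2\alpha S_0},\qquad\PP(|S_1-S_0|\ge\alpha)\ge\alpha .
\]
The function $h(x)=\log(1+e^{\alpha x})$ is increasing, convex and Lipschitz, and $h''(x)$ is of order $e^{-\alpha x}$ for large $x$. Hence there is $R'$ such that $\E[h(S_1)-h(S_0)]>0$ whenever $S_0\ge R'$. It follows that $h(S_j\vee R')$ has nonnegative drift everywhere, and positive drift on $\{S_j\ge R'\}$.

Under an invariant probability, the increments of this process are integrable differences of identically distributed variables, so they have mean zero. Thus $S_j<R'$ for all $j$, almost surely. In particular, there is a starting point $p$ from which $\zeta_j$ is bounded above by a constant.

From this point, \eqref{e:esc} gives $\zeta_j\to-\infty$ in $\Q$-probability. Then \eqref{e:D} and \eqref{e:exp} give $\cC^{\gamma_2}_j\to-(\Phi-\psi_{\gamma_2})(p)\le0$. By \eqref{e:cost}, this forces $\beta=\beta_{\gamma_2}$. But then $\zeta_1$ has full support by Lemma \ref{l:iso}, a contradiction.
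\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorems \ref{t:life} and \ref{t:glide}]
For both theorems it suffices to consider a sequence that satisfies \eqref{e:ell}, with unit capital and arbitrary initial states. Theorem \ref{t:glide} b) follows directly from Corollary \ref{c:shape} and Lemma \ref{l:basic} ii), iii).

Fix $L$, and define
\[
h^1_j=\E[\xi_{j+1}-\xi_j\,|\,\F_j],\qquad h^2_j=d_L(j,\Iso\cup\Trap),\qquad H^{i,n}(s)=\frac1{T_n}\sum_{j<sT_n}h^i_j,
\]
omitting the terms whose windows extend beyond $T_n$. By Lemmas \ref{l:basic} and \ref{l:comp}, the $h^i_j$ are bounded. They depend continuously on $Y_j$ and on the value function translated to $(j,\xi_j)$. Doob's inequality and Lemma \ref{l:basic} ii) show that $z^n-H^{1,n}\to0$ uniformly, in probability. Hence $z^n$ is tight, and along a subsequence $(z^n,H^{2,n})$ converges in law to a pair $(z,H)$ of Lipschitz processes. We must show that $z$ is a glide path and that $H=0$.

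\smallskip
\noindent\underline{Step 1: At most two maximizers.} Let $\gamma\in\cM(s,z)$ and $e=z+(1-s)v(\gamma)$. For $(s',z')$ near $(s,z)$, the equation $z'+(1-s')v(\gamma')=e$ defines a smooth function $\gamma'$, and
\[
\Psi(s',z')\ge\ell(e)+\gamma'(e-z')+(1-s')\Lambda(\gamma'),
\]
with equality at $(s,z)$. The right side is stationary in $\gamma'$, so its gradient at $(s,z)$ is $(-\Lambda(\gamma),-\gamma)$. Both $z(s)$ and $\Psi(s,z(s))$ are differentiable at almost every $s$, and at such $s$
\[
\frac d{ds}\Psi(s,z(s))=-\Lambda(\gamma)-\gamma\dot z(s)\qquad\text{for all }\gamma\in\cM(s,z(s)).
\]
Since $\Lambda$ is strictly convex, there are at most two such $\gamma$. If there are two, then $\dot z(s)=c(\gamma_1,\gamma_2)$.

\smallskip
\noindent\underline{Step 2: Averages for the limits.} Fix $\eps>0$ and a point $(s_0,z_0)$ with at most two maximizers. We claim that there is an integer $L'$ such that, for all solutions listed in Corollary \ref{c:shape} and all starting points:
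\begin{enumerate}
\item[i)] the expected average of $h^2_j$ over $L'$ consecutive dates is less than $\eps$;
\item[ii)] unless $\cM(s_0,z_0)$ is a trap, the expected average of $h^1_j$ is within $\eps$ of the convex hull of $g(\cM(s_0,z_0))$.
\end{enumerate}
For $\psi_\gamma$ and for the fronts of a trap, $h^2_j=0$. For $\psi_\gamma$, claim ii) follows from Lemma \ref{l:iso}. For a front that is not a trap, Lemma \ref{l:null} shows that $|\zeta_j|$ is large at most dates. At those dates, by \eqref{e:exp}, the translated front is close to $\psi_{\gamma_1}$ or $\psi_{\gamma_2}$. By Lemma \ref{l:basic} iii), it has nearly the same averages over a long fixed window. Averaging over the starting dates of these windows proves the claim.

\smallskip
\noindent\underline{Step 3: Passage to the limit.} By Corollary \ref{c:shape} and Lemma \ref{l:basic} iii), there is an open neighborhood $O$ of $(s_0,z_0)$, of diameter less than $\eps$, with the following property. For large $n$, i) and ii) hold for $\psi_n$, with $2\eps$ in place of $\eps$, from all starting points in $T_nO\times E$.

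Divide time into blocks of length $L'$. The block sums of $h^i_j$ differ from their conditional means by bounded martingale increments, whose partial sums are uniformly $o_p(T_n)$. Hence, almost surely, for almost every $s$ with $(s,z(s))\in O$, we have $\dot H(s)\le2\eps$. Unless $\cM(s_0,z_0)$ is a trap, $\dot z(s)$ is also within $2\eps$ of the convex hull of $g(\cM(s_0,z_0))$.

Cover the points with at most two maximizers by countably many such neighborhoods, treating traps and non-traps separately. Let $\eps\downarrow0$ along a sequence. Step 1 gives $H=0$, and bounded convergence proves Theorem \ref{t:life}. Moreover, $\cM$ is upper semicontinuous. So at almost every $s$ at which $\cM(s,z(s))$ is not a trap, $\dot z(s)$ lies in the convex hull of $g(\cM(s,z(s)))$. At traps the same holds by Step 1 and \eqref{e:trap}. Thus $z$ is a glide path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:trap}]
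Translate the value function to points $(t,\xi)$ with $T-t\to\infty$. By Corollary \ref{c:shape} and the remark after Lemma \ref{l:two}, every limit is $\psi_{\gamma_1}$, $\psi_{\gamma_2}$, or a front of this pair. The first two are limits of fronts, modulo constants. Hence $d_L(j,\cS)\to0$ uniformly as $T-j\to\infty$, which proves b).

If in addition $\zeta=\xi+c(T-t)\to+\infty$, Lemma \ref{l:two} shows that the limit is at bounded distance from $\psi_{\gamma_1}$, so it is $\psi_{\gamma_1}$. If $\zeta\to-\infty$, it is $\psi_{\gamma_2}$. By \eqref{e:trap} and Lemma \ref{l:iso}, there is $L$ such that, from every state,
\[
\E[\log X^{\gamma_1}_L]\le cL-2,\qquad\E[\log X^{\gamma_2}_L]\ge cL+2 .
\]
Lemma \ref{l:basic} iii) then provides $R\ge L$ such that
\[
\pm\E[\zeta_{t+L}-\zeta_t\,|\,\F_t]\le-1\qquad\text{when }\pm\zeta_t\ge R\text{ and }T-t\ge R .
\]
Increments have conditional exponential tails. As in \citet{Haj}, a second-order expansion gives, for small $\alpha$ and $T-t\ge R$,
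\[
\E\big[e^{\alpha|\zeta_{t+L}|}\,\big|\,\F_t\big]\le(1-\alpha/2)\,e^{\alpha|\zeta_t|}+C .
\]
Iterate this inequality. The last stretch has length at most $R+L$ and costs a constant factor. This proves a).

Under the hypothesis of c), part a) gives a constant $R'$, independent of $L$, such that
\[
\PP(|\zeta_{j+L}-\zeta_j|\le R')\ge\tfrac34\qquad\text{for large $T$ and }\tfrac{1+s}2T\le j\le T-L .
\]
By Lemma \ref{l:iso} ii), choose $L$ so that $\PP(|\log X^\gamma_L-cL|\le R'+1)\le\frac14$ for all $\gamma\in I$ and all states. Compare the log returns of $\pi^T$ and $\pi_\gamma$ on $[j,j+L]$, and minimize over $\gamma$. With $d=d_L(j,\Iso)$, Markov's inequality gives
\[
\PP(|\zeta_{j+L}-\zeta_j|\le R'\,|\,\F_j)\le\tfrac14+C(\sqrt d+d).
\]
Hence $\E[d]$ is bounded away from zero for a positive fraction of the dates $j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:two}]
Here $\ell(z)=-\gamma_\infty z^++\gamma_0z^-$ along every sequence of horizons, and $v>0$.

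If $\gamma_0>\gamma_\infty$, then $\ell$ is the maximum of two lines. The set $\cM(s,z)$ is $\{\gamma_\infty\}$, $\{\gamma_\infty,\gamma_0\}$, or $\{\gamma_0\}$, according to whether $\zeta=z+c(1-s)$ is positive, zero, or negative. Along a glide path, $\zeta$ starts at $c>0$ and has slope $g(\gamma_\infty)-c$ until it vanishes. This happens before $s=1$ exactly when $g(\gamma_\infty)<0$, and it then happens at $s^*$. If $g(\gamma_0)<c$, alternative ii) in the definition of a glide path is impossible, so $\zeta$ is strictly decreasing and is negative after $s^*$. If $g(\gamma_0)\ge c$, then $|\zeta|$ is nonincreasing, so $\zeta$ remains zero.

If $\gamma_0\le\gamma_\infty$, the formula for $\partial_\gamma J$ shows that the maximizer is unique. It is $\gamma_\infty$ if $z+(1-s)v(\gamma_\infty)\ge0$, it is $\gamma_0$ if $z+(1-s)v(\gamma_0)\le0$, and otherwise it is the root of $z+(1-s)v(\gamma)=0$. This function is locally Lipschitz, so the glide path is unique. Differentiating the last equation along the path gives the equation in c).

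In all cases, Theorem \ref{t:glide} gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:unif}]
Since $\E[\log(X^\gamma_tZ^\gamma_t)]\le0$ and $\Lambda(1)=0$, identity \eqref{e:C} gives $(\gamma-1)g(\gamma)\ge-\Lambda(\gamma)=\int_1^\gamma v$. Also $g(1)=v(1)$. Thus $g(\gamma)>0$ for $\gamma\ge1$. If $g(\gamma)<0$, Corollary \ref{c:two} b) applies to $U'(x)=x^{-\gamma}+x^{-1}$. Its glide path has positive slope after $s^*$, while that of $X^{0,T}$ has slope $g(\gamma)$ throughout. So convergence fails.

Now let $g(\gamma)>0$. Set $r_0=\min r$, $3\eps=\min(r_0,g(\gamma))$, and $f(\xi)=\log U'(e^\xi)$. Then
\[
\eta:=\sup_{\xi\ge\eps T}|f(\xi)+\gamma\xi|=o(1/T).
\]
Let $\psi^0$ be the value function with datum $-\gamma\xi$, and mark its optimal objects with the index $0$. Set $D=\psi-\psi^0$. Since $\psi^0+\gamma\xi$ does not depend on $\xi$, the increment of $D$ along the optimal path of $\psi$ is $\cC=\gamma\log(X/X^0)+\log(Z/Z^0)$.

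Start at a point $p=(t,\xi,y)$ in the region $\xi+r_0(T-t)\ge2\eps T$. The safe asset is the wealth of the control $-\theta$, so \eqref{e:num} gives
\[
\E^\Q[e^{-\xi_T}]\le e^{-2\eps T},\qquad\E^{\Q^0}[e^{-\xi^0_T}]\le e^{-2\eps T}.
\]
In particular $\Q(\xi_T<\eps T)\le e^{-\eps T}$, and \eqref{e:num} yields
\[
(1-e^{-\eps T})\,e^{(D(p)-\eta)/(1+\gamma)}\le1 .
\]
On the other hand, $f(\xi_T)\ge-\gamma(\xi_T\vee\eps T)-\eta$. By \eqref{e:foc},
\[
e^{-D(p)-\eta}\le\big(X_T/X^0_T+e^{\eps T-\xi^0_T}\big)^\gamma\,Z_T/Z^0_T .
\]
H\"older's inequality under $\Q^0$ gives $e^{-D(p)-\eta}\le(1+e^{-\eps T})^\gamma$. Thus $D=o(1/T)$ uniformly on the region.

Finally, start at time $0$ with unit capital. Let $\sigma$ be the first exit of $(t,\xi_t)$ from the region, capped at $T$. By Lemma \ref{l:basic} ii), $\E\int_0^T|\beta^0|^2dt\le CT$. Lemma \ref{l:ito} therefore proves both claims up to $\sigma$. By Corollary \ref{c:two} a), $\log X^0_t+r_0(T-t)\ge3\eps T-o_p(T)$ uniformly in $t$. Hence $\PP(\sigma<T)\to0$.
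\end{proof}

\begin{proof}[Proof of Proposition \ref{p:crit}]
In a complete market $Z^\gamma=1/N$, so \eqref{e:C} gives $\Lambda(\gamma)=g(1)-\gamma g(\gamma)$. Hence $\gamma_1(g(\gamma_1)-c)=\gamma_2(g(\gamma_2)-c)$, which excludes \eqref{e:trap}.

In case b), $\pi_\gamma=\theta/\gamma$. With $q=1/\gamma-1$, the function $e^{w_\gamma}$ is the principal eigenfunction of $\cL+\frac q2|\theta|^2$, whose eigenvalue is $\mu(q)$. Thus $\Lambda(\gamma)=(1-\gamma)r+\mu(q)$. The function $\mu$ is convex, and $\mu'(0)=\frac12\int|\theta|^2d\nu>0$. It follows that
\begin{equation}\label{e:uncorr}
g=r+(1-q^2)\mu'(0),\qquad c=r+(1+q_1)(1+q_2)\,\frac{\mu(q_1)-\mu(q_2)}{q_1-q_2},
\end{equation}
where $q_1>q_2>-1$ correspond to $\gamma_1<\gamma_2$.

Suppose that the stated inequality holds at $q$. Then $c<g(\gamma_1)=g(\gamma_2)$ at $(q_1,q_2)=(q,-q)$. As $q_1$ increases, $g(\gamma_1)$ decreases strictly to $-\infty$, while $c$ increases. When they meet, their common value is below $g(\gamma_2)$. A slightly larger $q_1$ gives a trap.

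Conversely, suppose that \eqref{e:trap} holds. Then $g(\gamma_1)<g(\gamma_2)$ implies $q_1>|q_2|$. The inequality $c<g(\gamma_2)$ shows that the chord of $\mu$ over $[q_2,q_1]$ has slope less than $\mu'(0)(1-q_2)/(1+q_1)$, which is less than $\mu'(0)$. By convexity $q_2<0$, and the chord over $[q_2,-q_2]$ also has slope less than $\mu'(0)$.
\end{proof}

\end{document}
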